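# A Short Proof of the Learning Rates for Regularized Least Square Regression with Unbounded and Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rates of Chu and Sun for kernel least square regression with unbounded outputs and $\phi$-mixing or $\alpha$-mixing samples. One scalar identity and one variance bound treat both kinds of mixing together, without operator inverses or operator monotonicity. An elementary argument with projections covers a range of parameters which the original estimates do not reach. It also improves the rates for regression functions of low regularity.

## 1. Introduction and Main Results

This paper concerns the convergence of regularized least squares when the observations are dependent and the outputs have only finitely many moments. Let $X$ be a compact metric space, and let $\rho$ be a probability distribution on $Z=X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. The observations $z_i=(x_i,y_i)$, $i\ge1$, all have distribution $\rho$.

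Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(\cdot,x)$. For $\lambda>0$ the estimator is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Its analysis by integral operators was developed for independent samples in [1, 2]. Sun and Wu extended it to mixing samples [3, 4], and Chu and Sun [5] removed the boundedness of the outputs. We work in the setting of [5]. Write $\mathcal M_i^j$ for the $\sigma$-algebra generated by $z_i,\dots,z_j$.

**Definition 1** ($\phi$-mixing). The $\phi$-mixing coefficients are

$$\phi_l=\sup\big\{|P(A\mid B)-P(A)|:\ i\ge1,\ A\in\mathcal M_1^i,\ B\in\mathcal M_{i+l}^\infty,\ P(B)>0\big\}.$$

**Definition 2** ($\alpha$-mixing). The $\alpha$-mixing coefficients are

$$\alpha_l=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ i\ge1,\ A\in\mathcal M_1^i,\ B\in\mathcal M_{i+l}^\infty\big\}.$$

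The following three hypotheses are in force throughout.

**Unbounded Hypothesis.** $\mathbb E|y|^p\le M$ for some $p\ge2$ and $M>0$.

**Regularity Hypothesis.** $f_\rho=L_K^rg$ for some $r>0$ and $g\in L^2_{\rho_X}$, where $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$.

**Mixing Hypothesis.** For some $a,t>0$, one of the following holds for all $l\ge1$.

- $(\phi)$: $\phi_l\le al^{-t}$. In this case set $q=2$ and $\tau=t/2$.
- $(\alpha)$: $p>2$ and $\alpha_l\le al^{-t}$. In this case set $q=p$ and $\tau=(p-2)t/p$.

All rates will be powers of the single quantity

$$v_m=\frac1m\sum_{l=1}^ml^{-\tau}=\begin{cases}O\big(m^{-\min\{\tau,1\}}\big)&\text{if }\tau\ne1,\\ O\big(m^{-1}\log m\big)&\text{if }\tau=1.\end{cases}\tag{2}$$

Note that $\max\{m^{-1},m^{-\tau}\}\le v_m\le1$. The letter $C$ denotes constants independent of $m$, $\lambda$ and the confidence parameter $\eta\in(0,1)$. As in [5], each bound below refers to a suitable deterministic choice $\lambda=\lambda(m)$, which is given in the proof.

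**Theorem 3.** *For every $m$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C\eta^{-3/4}v_m^{\theta},\qquad
\theta=\begin{cases}\dfrac{3qr}{2(4r+3q-2)}&\text{if }0<r<\frac12,\\[2mm] \dfrac r{2r+1}&\text{if }\frac12\le r<1,\\[2mm] \dfrac13&\text{if }r\ge1.\end{cases}\tag{3}$$

*If $r>1/2$, then with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C\eta^{-1/2}v_m^{\theta'},\qquad
\theta'=\begin{cases}\dfrac{2r-1}{4r+2}&\text{if }\frac12<r<\frac32,\\[2mm] \dfrac14&\text{if }r\ge\frac32.\end{cases}\tag{4}$$

The second result raises the exponent in the first line of (3).

**Theorem 4.** *Let $0<r<1/2$. For all sufficiently large $m$, depending on $\eta$, with confidence $1-\eta$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C\eta^{-1/2}v_m^{\vartheta},\qquad\vartheta=\frac{qr}{2(2r+q-1)}.\tag{5}$$

These statements contain both main theorems of [5] in full.

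(i) In case $(\phi)$, [5, Theorem 3] asserts the rates $m^{-\theta\min\{\tau,1\}}(\log m)^{3/4}$ and $m^{-\theta'\min\{\tau,1\}}(\log m)^{1/2}$ in the two norms. Its exponents are those of (3) and (4) with $q=2$, the first line of (3) becoming $3r/(4(r+1))$. All our exponents are at most $1/3$, so (2) contributes at most $(\log m)^{1/3}$. Thus that theorem follows from Theorem 3.

(ii) In case $(\alpha)$, [5, Theorem 4] asserts rates of the same form with $q=p$ and with $(\log m)^{1/2}$ in both norms. There is one exception: for $r<1/2$ and $t<p/(p-2)$, its exponent is $\vartheta$ instead of $\theta$. Theorem 4 gives this case, and Theorem 3 gives all the others.

(iii) For $r<1/2$ we have $\vartheta>\theta$. Hence Theorem 4 improves on [5] in case $(\phi)$, where $\vartheta=r/(2r+1)$, and in case $(\alpha)$ when $t\ge p/(p-2)$.

The proof in [5] starts from [3, Theorem 3.1], which rests on an operator monotone inequality. It imports further lemmas from [4], treats the two mixing conditions separately, and divides into cases according to both $t$ and $r$. Here we test the first order condition for (1) against the error itself. The resulting identity (11) controls the empirical norm and the $\mathcal H_K$ norm together, and the Cauchy–Schwarz inequality then gives Theorem 3. The two mixing conditions are distinguished only inside Lemma 5, and no cases in $t$ arise.

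Theorem 4 uses one more step, Proposition 8. To recover the statements of [5], this step is needed only in the range

$$0<r<\frac12,\qquad\frac{2r+p-1}{p-2}<t<\frac p{p-2}\tag{6}$$

of case $(\alpha)$. The proof for this range is omitted in [5], and the estimates given there do not yield the stated rate (Remark 10).

Several ingredients are known, and we prove them only to keep the paper self-contained. The covariance inequalities in Lemma 5 are due to Ibragimov [6] and Davydov [7], and in Hilbert space to Dehling and Philipp [8]. For $\alpha$-mixing we use Hoeffding's identity, as Rio does [9], and the Gaussian averaging device of Marcinkiewicz and Zygmund. The spectral bounds, the variable $\xi$ and the use of Hilbert–Schmidt norms come from [1, 2], and the moment bound in Lemma 6 is that of [5]. Testing optimality conditions against a difference of minimizers is a standard convexity argument, familiar from stability theory [10]. In Proposition 8, the idea of gaining one small factor from each new block of samples resembles Gross's golfing scheme [11].

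Later work has treated neighbouring settings. Sun and Lin [12] obtain capacity dependent rates for $\alpha$-mixing samples with bounded outputs and $r\ge1/2$. Other notions of dependence are studied in [13, 14]. For independent samples, [15] gives an elementary analysis and [16] treats heavy-tailed noise. A lower bound on the empirical norm, in the spirit of Proposition 8, appears in [17] for $\beta$-mixing data in finite dimension. None of these results is used below.

## 2. Sampling Satisfying Either Mixing Condition

Dividing $K$ and $\lambda$ by the same constant does not change (1). We therefore assume $K(x,x)\le1$, so that $\|f\|_\infty\le\|f\|_K$. We always take $0<\lambda\le1$, and we write

$$\|f\|_{\mathbf x}^2=\frac1m\sum_{i=1}^mf(x_i)^2,\qquad\beta=\Big(1-\frac2q\Big)\max\Big\{\frac12-r,\,0\Big\}.$$

For random variables in a separable real Hilbert space $\mathcal H$, put $\|U\|_q=(\mathbb E\|U\|^q)^{1/q}$ and $\operatorname{Cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$.

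**Lemma 5.** *If $U$ is $\mathcal M_1^i$-measurable, $V$ is $\mathcal M_{i+l}^\infty$-measurable, and both have finite $q$th moments, then*

$$|\operatorname{Cov}(U,V)|\le Cl^{-\tau}\|U\|_q\|V\|_q.\tag{7}$$

*Consequently, for $\xi:Z\to\mathcal H$ with $\|\xi\|_q<\infty$ and any set $J$ of $n$ consecutive indices,*

$$\mathbb E\Big\|\frac1n\sum_{i\in J}\xi(z_i)-\mathbb E\xi\Big\|^2\le Cv_n\|\xi\|_q^2.\tag{8}$$

*The constants depend only on $a$ and $q$.*

*Proof.* By approximation in $L^q$, assume that $U=\sum u_j1_{A_j}$ and $V=\sum w_k1_{B_k}$ for finite partitions in the respective $\sigma$-algebras.

In case $(\phi)$, put $\mu_{jk}=P(A_j\cap B_k)-P(A_j)P(B_k)$. Then $\sum_k|\mu_{jk}|\le2P(A_j)$, and grouping terms by sign gives $\sum_j|\mu_{jk}|\le2\phi_lP(B_k)$. By Cauchy–Schwarz,

$$|\operatorname{Cov}(U,V)|\le\sum_{j,k}\|u_j\|\|w_k\||\mu_{jk}|\le2\phi_l^{1/2}\|U\|_2\|V\|_2.$$

In case $(\alpha)$, first let $U,V$ be real with $\|U\|_q=\|V\|_q=1$. Write $U=\int_{\mathbb R}(1_{U>s}-1_{0>s})\,ds$, and likewise for $V$. By Definition 2 and Markov's inequality,

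$$\begin{aligned}|\operatorname{Cov}(U,V)|&\le\iint_{\mathbb R^2}|\operatorname{Cov}(1_{U>s},1_{V>s'})|\,ds\,ds'\\&\le\iint_{\mathbb R^2}\min\{\alpha_l,|s|^{-q},|s'|^{-q}\}\,ds\,ds'=\frac{4q}{q-2}\,\alpha_l^{1-2/q}.\end{aligned}$$

For vectors, let $G$ be an independent standard Gaussian vector in the span of the $u_j$ and $w_k$. Apply the real case to $\langle G,U\rangle$ and $\langle G,V\rangle$ with $G$ fixed, and average over $G$. The covariances average to $\operatorname{Cov}(U,V)$, while

$$\mathbb E_G\|\langle G,U\rangle\|_q^2\le\big(\mathbb E\,\mathbb E_G|\langle G,U\rangle|^q\big)^{2/q}=C\|U\|_q^2,$$

and similarly for $V$. Cauchy–Schwarz now gives (7).

For (8), expand the square into covariances. There are $n$ diagonal terms, each at most $\|\xi\|_q^2$, and at most $2n$ terms with each lag $l\ge1$, to which (7) applies. ∎

We next define the noise-free version of (1). Let $\sigma_j\in(0,1]$ be the nonzero eigenvalues of $L_K$, with eigenfunctions $e_j=\sigma_j^{-1}L_Ke_j\in\mathcal H_K$ orthonormal in $L^2_{\rho_X}$. The reproducing property gives $\sigma_j\langle e_j,f\rangle_K=\langle e_j,f\rangle_{\rho_X}$ for $f\in\mathcal H_K$. In particular, the functions $\sqrt{\sigma_j}\,e_j$ are orthonormal in $\mathcal H_K$.

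By hypothesis $f_\rho=\sum_j\sigma_j^rc_je_j$ with $\sum_j c_j^2<\infty$. For $r\ge1/2$ this series identifies $f_\rho$, as usual, with an element of $\mathcal H_K$. Put

$$f_\lambda=\sum_j\frac{\sigma_j^{r+1}}{\sigma_j+\lambda}\,c_je_j.$$

Both $f_\lambda$ and $f_\rho-f_\lambda$ will be estimated by the inequality

$$\frac{\sigma^u}{\sigma+\lambda}\le\lambda^{\min\{u,1\}-1}\qquad(0<\sigma\le1,\ u\ge0),\tag{9}$$

which follows from $\sigma^u\lambda^{1-u}\le\sigma+\lambda$ for $0\le u\le1$.

**Lemma 6.** *The variable $\xi(z)=(y-f_\lambda(x))K_x$ satisfies $\mathbb E\xi=\lambda f_\lambda$ and $\|\xi\|_q\le C\lambda^{-\beta}$.*

*Proof.* The two series give $\mathbb E\xi=L_K(f_\rho-f_\lambda)=\lambda f_\lambda$ and $\|f_\lambda\|_{\rho_X}\le\|f_\rho\|_{\rho_X}$. By (9) with $u=r+1/2$, we have $\|f_\lambda\|_K\le C\lambda^{-\max\{1/2-r,0\}}$. Hence

$$\mathbb E|f_\lambda(x)|^q\le\|f_\lambda\|_K^{q-2}\|f_\lambda\|_{\rho_X}^2\le C\lambda^{-q\beta}.$$

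Since $\|K_x\|_K\le1$ and $\|y\|_q\le M^{1/p}$, the bound follows. ∎

**Proposition 7.** *Let $h=f_{\mathbf z,\lambda}-f_\lambda$ and $R=\|h\|_{\mathbf x}^2+\lambda\|h\|_K^2$. Then*

$$\mathbb ER\le Cv_m\lambda^{-1-2\beta}.\tag{10}$$

*Proof.* The first order condition for (1) is $\lambda f_{\mathbf z,\lambda}=\frac1m\sum_i(y_i-f_{\mathbf z,\lambda}(x_i))K_{x_i}$. Subtract $\lambda f_\lambda=\mathbb E\xi$ and take the inner product with $h$. This gives

$$R=\langle\Delta,h\rangle_K,\qquad\text{where }\Delta=\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi.\tag{11}$$

Since $\|h\|_K\le\sqrt{R/\lambda}$, we get $R\le\|\Delta\|_K^2/\lambda$. Now apply (8) and Lemma 6. ∎

## 3. The Empirical Norm for Small Regularization Parameters

This section is not used in the proof of Theorem 3. Its purpose is to bound $\|h\|_{\rho_X}^2$ by a constant multiple of $R$ even when $\lambda$ is much smaller than $\sqrt{v_m}$. A single block of samples may underestimate the norm on some subspace. But that subspace has dimension at most $2/\lambda$ and is usually almost orthogonal to any given direction. After a fixed number of blocks, no direction has been missed by all of them.

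**Proposition 8.** *Fix $\delta>0$ and $k=\lceil1/\delta\rceil+2$. If $m\ge2k$ and $v_m\le\lambda^{2-2/q+\delta}$, then with probability at least $1-C\lambda^\delta$,*

$$\|f\|_{\rho_X}^2\le32k^2\big(\|f\|_{\mathbf x}^2+\lambda\|f\|_K^2\big)\qquad\text{for all }f\in\mathcal H_K.\tag{12}$$

*Here $C$ depends only on $a$, $q$ and $\delta$.*

*Proof.* Give $\mathcal H_K$ the equivalent Hilbert norm $\|f\|_*^2=\|f\|_{\rho_X}^2+\lambda\|f\|_K^2$. All operator notions in this proof refer to this norm. Since $|f(x)|\le\lambda^{-1/2}\|f\|_*$, we can write $f(x)=\langle f,u_x\rangle_*$ with $\|u_x\|_*^2\le1/\lambda$. Thus $Q=\mathbb E(u_x\otimes u_x)$ has trace at most $1/\lambda$.

Let $n=\lfloor m/(2k)\rfloor$, so that $m/n\le4k$ and $v_n\le4kv_m$. For $1\le j\le k$ put $J_j=\{(2j-1)n+1,\dots,2jn\}$ and

$$B_j=I-Q+\frac1n\sum_{i\in J_j}u_{x_i}\otimes u_{x_i},\qquad\text{so that}\qquad\langle B_jf,f\rangle_*=\frac1n\sum_{i\in J_j}f(x_i)^2+\lambda\|f\|_K^2.$$

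The operator $B_j$ is positive and $B_j-I$ is compact. Let $\Pi_j$ be the orthogonal projection onto the span of the eigenvectors of $B_j$ with eigenvalue at most $1/2$. Then

$$\|\Pi_jf\|_*\le2\|(B_j-I)f\|_*,\qquad\|f-\Pi_jf\|_*^2\le2\langle B_jf,f\rangle_*,\qquad\operatorname{rank}\Pi_j\le\frac2\lambda.\tag{13}$$

The first two bounds follow by diagonalizing $B_j$. The third holds because each such unit eigenvector $e$ has $\langle Qe,e\rangle_*\ge\langle(I-B_j)e,e\rangle_*\ge1/2$.

Fix $f$ with $\|f\|_*=1$. The vector $(B_j-I)f$ is the centered average of $f(x_i)u_{x_i}$ over $J_j$, and

$$\mathbb E\|f(x)u_x\|_*^q\le\lambda^{-q/2}\|f\|_\infty^{q-2}\|f\|_{\rho_X}^2\le\lambda^{1-q}.$$

By (8) and (13), $\mathbb E\|\Pi_jf\|_*^2\le Cv_n\lambda^{2/q-2}\le C\lambda^\delta$. In other words, $\mathbb E\Pi_j$ has operator norm at most $C\lambda^\delta$.

Now put $T_j=\Pi_j\cdots\Pi_1$ and $N_j=\mathbb E\|T_j\|_{\mathrm{HS}}^2$. For $j\ge2$, the operators $W=T_{j-1}T_{j-1}^*$ and $\Pi_j$ are positive contractions of rank at most $2/\lambda$, so their Hilbert–Schmidt norms are at most $\sqrt{2/\lambda}$. The samples determining $W$ precede those determining $\Pi_j$ by more than $n$ steps, and $n^{-\tau}\le v_n\le4k\lambda^{1+\delta}$. Applying (7) to Hilbert–Schmidt operators gives

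$$N_j=\mathbb E\operatorname{tr}(W\Pi_j)\le\operatorname{tr}(\mathbb EW\,\mathbb E\Pi_j)+\frac{Cn^{-\tau}}\lambda\le C\lambda^\delta(N_{j-1}+1).$$

Since $N_1\le2/\lambda$ and $(k-1)\delta-1\ge\delta$, it follows that $N_k\le C\lambda^\delta$. By Markov's inequality, $\|T_k\|\le1/2$ with probability at least $1-C\lambda^\delta$.

The $\Pi_j$ are contractions, so on this event telescoping gives, for every $f$,

$$\tfrac12\|f\|_*\le\|f-T_kf\|_*\le\sum_{j=1}^k\|f-\Pi_jf\|_*.$$

Squaring and using (13), we obtain $\|f\|_*^2\le8k\sum_j\langle B_jf,f\rangle_*\le8k\big(4k\|f\|_{\mathbf x}^2+k\lambda\|f\|_K^2\big)$, which implies (12). ∎

## 4. Error Bounds and Learning Rates

It remains to add the approximation error and choose $\lambda$. Write $v=v_m$, $r_1=\min\{r,1\}$ and $r_2=\min\{r,3/2\}$.

**Proposition 9.** *We have $\|f_\lambda-f_\rho\|_{\rho_X}\le C\lambda^{r_1}$. If $r\ge1/2$, then also $\|f_\lambda-f_\rho\|_K\le C\lambda^{r_2-1/2}$.*

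*Proof.* We have $f_\rho-f_\lambda=\lambda\sum_j\sigma_j^r(\sigma_j+\lambda)^{-1}c_je_j$. Apply (9) with $u=r$ and with $u=r-1/2$. ∎

*Proof of Theorem 3.* Let

$$D=\Big\|\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}-\mathbb E(K_x\otimes K_x)\Big\|_{\mathrm{HS}},$$

where $\mathcal H_K$ again carries its usual norm. Since $h(x)^2=\langle h\otimes h,K_x\otimes K_x\rangle_{\mathrm{HS}}$, Cauchy–Schwarz gives

$$\|h\|_{\rho_X}^2\le\|h\|_{\mathbf x}^2+D\|h\|_K^2\le(1+D/\lambda)R.\tag{14}$$

By (8), $\mathbb ED^2\le Cv$. Apply Markov's inequality to $D^2$ and to $R$, each at level $\eta/2$. By Propositions 7 and 9, with confidence $1-\eta$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\rho_X}\le C\eta^{-3/4}\Big(\lambda^{r_1}+v^{1/2}\lambda^{-1/2-\beta}\max\{1,v^{1/4}\lambda^{-1/2}\}\Big).$$

If $r\ge1/2$, then $\beta=0$, and we take $\lambda=v^{1/(2r_1+1)}\ge\sqrt v$. If $r<1/2$, then

$$r+\beta=\frac12-\frac{1-2r}q<\frac12,\tag{15}$$

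and we take $\lambda=v^{3/(4(r+\beta+1))}\le\sqrt v$. In either case both terms in the bracket equal $v^\theta$, which proves (3).

For $r>1/2$, the bound $\|h\|_K\le\sqrt{R/\lambda}$ and the same two propositions give, with confidence $1-\eta$,

$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C\eta^{-1/2}\big(\lambda^{r_2-1/2}+v^{1/2}\lambda^{-1}\big).$$

Taking $\lambda=v^{1/(2r_2+1)}$ proves (4). ∎

*Proof of Theorem 4.* Define $\lambda$ by $v=\lambda^{2r+2\beta+1}$. By (15), this exponent equals $2-2/q+4r/q$. Hence $\lambda^r=v^\vartheta$, and Proposition 8 applies with $\delta=4r/q$.

Since $\lambda\to0$, inequality (12) holds with probability at least $1-\eta/2$ for large $m$. By (10), $R\le C\eta^{-1}\lambda^{2r}$ with probability at least $1-\eta/2$. When both events occur, $\|h\|_{\rho_X}\le C\eta^{-1/2}\lambda^r$, and Proposition 9 gives (5). ∎

**Remark 10.** We justify the two comments made about the range (6). Consider case $(\alpha)$ with $r<1/2$ and $t<p/(p-2)$, and put

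$$\gamma=\frac{(p-2)t}{2(2r+p-1)}.$$

The parameter $\lambda$ in the last proof has order $m^{-\gamma}$, and the rate is $m^{-\gamma r}$. The range (6) corresponds to $\gamma>1/2$.

If $\gamma\le1/2$, Proposition 8 is unnecessary. The variable $K_x\otimes K_x$ is bounded, so Lemma 5 applies to it with any $q'>2$ in place of $q$ and $(1-2/q')t$ in place of $\tau$. Since $2\gamma<t$, we can choose $q'$ with $(1-2/q')t>2\gamma$. Then $\mathbb ED^2\le Cm^{-2\gamma}\le C\lambda^2$, and (14) already gives the rate.

If $\gamma>1/2$, then $t>1$, and [5, Propositions 9 and 11] give an error bound of order

$$\lambda^r+m^{-\tau/2}\lambda^{-1/2-\beta}+m^{-\tau/2-1/4}\lambda^{-1-\beta}.$$

To reach the stated rate, the first term forces $\lambda\le m^{-\gamma}$ up to logarithmic factors. The last term is then at least $m^{-\gamma r+(2\gamma-1)/4}$ up to such factors, which is too large. For example, when $p=4$, $r=1/4$ and $t=15/8$, the stated rate is $m^{-15/112}$, whereas this bound gives at best $m^{-23/176}$. Theorem 4 shows that the rate stated in [5] is nevertheless correct.

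## References

[1] S. Smale and D.-X. Zhou, "Learning theory estimates via integral operators and their approximations," *Constructive Approximation*, vol. 26, pp. 153–172, 2007.

[2] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Foundations of Computational Mathematics*, vol. 7, pp. 331–368, 2007.

[3] H. Sun and Q. Wu, "A note on application of integral operator in learning theory," *Applied and Computational Harmonic Analysis*, vol. 26, pp. 416–421, 2009.

[4] H. Sun and Q. Wu, "Regularized least square regression with dependent samples," *Advances in Computational Mathematics*, vol. 32, pp. 175–189, 2010.

[5] X. Chu and H. Sun, "Regularized least square regression with unbounded and dependent sampling," *Abstract and Applied Analysis*, vol. 2013, Article ID 139318, 2013.

[6] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory of Probability and Its Applications*, vol. 7, pp. 349–382, 1962.

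[7] Yu. A. Davydov, "Convergence of distributions generated by stationary stochastic processes," *Theory of Probability and Its Applications*, vol. 13, pp. 691–696, 1968.

[8] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Annals of Probability*, vol. 10, pp. 689–701, 1982.

[9] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.

[10] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[11] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Transactions on Information Theory*, vol. 57, pp. 1548–1566, 2011.

[12] Z. Sun and S.-B. Lin, "Distributed learning with dependent samples," arXiv:2002.03757.

[13] G. Blanchard and O. Zadorozhnyi, "Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods," arXiv:1712.01934.

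[14] O. Kachaiev, S. Villa, and L. Rosasco, "Learning ergodic dynamical systems from a finite trajectory," arXiv:2607.22399.

[15] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564.

[16] M. Mollenhauer, N. Mücke, D. Meunier, and A. Gretton, "Regularized least squares learning with heavy-tailed noise is minimax optimal," arXiv:2505.14214.

[17] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "The noise level in linear regression with dependent data," arXiv:2305.11165.
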